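\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\asym}{\operatorname{asym}}
\begin{document}
\title{The variable selection threshold for high dimensional\\ linear regression with median zero noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the nonzero coefficients of a $k$ sparse linear model must be for exact variable selection when the noise has conditional median zero. The noise has a bounded density and enough mass near zero, but no moments, symmetry, smoothness or homoscedasticity are assumed. For a standard Gaussian design the threshold is, up to a power of $\log k$,
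$$\sqrt{\frac{\log p}{n}}+\frac{k^{1/4}}{\sqrt n}+\Big(\frac kn\Big)^{3/4}.$$
Only the first term is present under Gaussian noise. In particular, finding coefficients of size $k^{-1/2}$ takes about $k\log p+k^{5/3}$ observations. The upper bound rests on a new fact: whatever the noise, the least absolute deviation score nearly commutes with all rotations that fix a small subspace. Iterating the $L_1$ penalized LAD estimator succeeds with about $k\log p+k^2$ observations, and under a lattice hardness assumption no polynomial time method improves the exponent $2$.
\end{abstract}

\section{Introduction}

We observe $n$ independent copies $(x_i,y_i)$ of a pair that follows the linear model
\begin{equation}\label{model}
y=x'\beta+z,\qquad x,\beta\in R^p .
\end{equation}
In matrix form, $Y=X\beta+z$. The dimension $p$ may be much larger than $n$, and $T=\supp(\beta)$ has at most $k$ elements. The two basic tasks are to estimate $\beta$ and to find $T$.

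Both are well understood for Gaussian design and Gaussian noise. Once $n$ exceeds a multiple of $k\log p$, the vector $\beta$ can be estimated with $L_2$ error of order $\sqrt{k\log p/n}$. The set $T$ can be found exactly if and only if the nonzero coefficients are at least of order $\sqrt{\log p/n}$, see \cite{Wai09} and \cite{NT20}.

Wang \cite{W13} showed that estimation needs almost no assumption on the noise. His $L_1$ penalized least absolute deviation ($L_1$ PLAD) estimator minimizes $\|Y-X\gamma\|_1+\lambda\|\gamma\|_1$ with a universal $\lambda$. It attains the rate $\sqrt{k\log p/n}$ when the errors have median zero and enough mass near zero. The errors may be Cauchy, and their law may change from one observation to the next. For selection, his Theorem 2 only guarantees that coefficients of order $\sqrt{k\log p/n}$ are retained, which is $\sqrt k$ times the Gaussian threshold. His simulations, however, show selection working about as well under heavy tailed, heteroscedastic noise as under Gaussian noise. This raises the question whether selection, like estimation, is free of charge under median zero noise.

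Related work on quantile regression uses stronger conditions. Selection by thresholding, reweighting or concave penalties is studied in \cite{BC11}, \cite{WWL12}, \cite{FFB14} and \cite{TWZ22}, and single coefficients are estimated at rate $n^{-1/2}$ in \cite{BCK15}. These papers assume a smooth error density. To our knowledge, without smoothness no coordinatewise bound better than the $L_2$ bound has been published, even for $p<n$, and no lower bound larger than the Gaussian one. Recently \cite{CLTZ26} showed that $L_\infty$ sparse recovery needs about $k^2$ measurements when an adversary picks the noise vector after seeing $X$. In our model the errors are independent and centered given $X$.

This paper answers the question for the standard Gaussian design. There are three contributions.

(1) Up to a factor $(\log k)^{3/4}$, the threshold for exact selection is
\begin{equation}\label{rate}
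r=\sqrt{\frac{\log p}{n}}+\frac{k^{1/4}}{\sqrt n}+\Big(\frac kn\Big)^{3/4}.
\end{equation}
So selection has a price that is polynomial in $k$. The price is nevertheless polynomially smaller than the $L_2$ error $\sqrt{k/n}$ of an oracle that knows $T$.

(2) For $p$ below $n$ and no sparsity, all coefficients can be estimated with error $p^{1/4}/\sqrt n+(p/n)^{3/4}$, and this is optimal up to logarithms even for one coefficient. In contrast, when $k\le p^{1/3}$ and small nonzero coefficients are allowed, the level $\sqrt{k\log p/n}$ of \cite{W13} is optimal up to a logarithm.

(3) A few rounds of $L_1$ PLAD select exactly at the level $\sqrt{(k+\log p)/n}$. If continuous learning with errors is hard, this is essentially the limit of polynomial time methods.

The main new step is Lemma \ref{sym}. Its proof is the energy increment argument behind the weak regularity lemma of \cite{FK99}, see also \cite{LS07}. It reduces the estimation of a coefficient to the estimation of a Euclidean norm, which is the source of the exponent $1/4$, as in \cite{ITV10} and \cite{CCT17}. The exponent $3/4$ is that of the Bahadur--Kiefer remainder \cite{Kie67}.

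Section 2 constructs the estimators. Section 3 gives the conditions, the key lemmas and the main theorems. Section 4 treats polynomial time methods, and Section 5 contains the proofs.

\section{Construction of the Estimators}

Let $\sign(t)=1$ for $t>0$ and $\sign(t)=-1$ otherwise. We write $\|\cdot\|$ for the $L_2$ norm, $e_j$ for the coordinate vectors, and $h_W$ for the vector $h$ with its coordinates outside $W$ set to zero. The LAD score and its mean are
$$\hat S(\gamma)=\frac1n\sum_{i=1}^n x_i\sign(y_i-x_i'\gamma),\qquad S(\gamma)=E\hat S(\gamma).$$
We split the sample into a fixed number of equal blocks. This only affects constants, so we also write $n$ for the size of a block. Given a pilot estimate $\tilde\beta$ from another block, put
$$\mu=S(\tilde\beta),\qquad D(h)=S(\tilde\beta)-S(\tilde\beta+h),\qquad \hat D(h)=\hat S(\tilde\beta)-\hat S(\tilde\beta+h).$$
The noise has median zero, so $S(\beta)=0$. Hence the error $h^0=\beta-\tilde\beta$ solves $D(h^0)=\mu$.

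\subsection{Estimation of the coordinates}

Suppose first that $p$ is small compared with $n$. The map $D$ can be learned accurately near zero, because only observations close to the fitted plane contribute to $\hat D$. The difficulty is that $\mu$ is observed with error $\sqrt{p/n}$ and that $D$ need not be close to linear. For a general Lipschitz function of a noisy vector, such an error cannot be reduced \cite{KZ21}.

We use symmetry in place of linearity. For a subspace $L$, let $\mathcal O(L)$ be the group of orthogonal matrices that fix every vector of $L$. With $B=\{h:\|h\|\le\delta\}$, let
$$\asym(D,L)=\sup_{h\in B,\ O\in\mathcal O(L)}\|D(Oh)-OD(h)\| .$$
If this is small, the projection of $h^0$ on $L$ is nearly determined by the projection of $\mu$ on $L$ and the \emph{length} of the rest of $\mu$. These are much easier to estimate than $\mu$. The estimator uses four blocks.

\begin{itemize}
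\item[A1.] Let $\tilde\beta$ be the LAD estimator on block 1, and let $\delta=C_1\sqrt{p/n}$.
\item[A2.] Compute $\hat D$ on block 2. Among subspaces of dimension at most $2\lceil\sqrt p\rceil$, let $\hat L$ minimize $\asym(\hat D,L)$ to within $n^{-1/2}$.
\item[A3.] Let $U$ and $U^*$ be the values of $\hat S(\tilde\beta)$ on blocks 3 and 4. Let $P_j$ be the projection on $\hat L+\mathrm{span}(e_j)$ and $P_j^\perp=I-P_j$. Put
$$V_j(v)=\big(P_jv,\ \|P_j^\perp v\|\big),\qquad \hat V_j=\big(P_jU,\ (U'P_j^\perp U^*)_+^{1/2}\big).$$
\item[A4.] Let $\hat h^{j}$ minimize $\|V_j(\hat D(h))-\hat V_j\|$ over $h\in B$. Set $\hat\beta_j=\tilde\beta_j+\hat h^{j}_j$.
\end{itemize}

\subsection{Selection of the variables}

For general $p$ we first reduce the model to $3k$ variables. For $W\subset\{1,\dots,p\}$ let
\begin{equation}\label{plad}
\hat\beta(W)\in\arg\min_\gamma\ \|Y-X\gamma\|_1+\lambda\|\gamma_{W^c}\|_1,\qquad \lambda=2C_0\sqrt{n\log p}.
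\end{equation}
This is the $L_1$ PLAD estimator with no penalty on $W$. Let $b=C_2r$, with $r$ as in (\ref{rate}), and let $a$ be the scale parameter in (\ref{noise}) below. The selector uses three blocks.

\begin{itemize}
\item[B1.] On block 1, set $W_0=\emptyset$ and $W_{l+1}=\{j:|\hat\beta_j(W_l)|\ge b/2\}$. With $\ell=\lceil\log\log p\rceil$, let $W=W_{\ell+1}$ and $\tilde\beta=\hat\beta(W_\ell)_W$. If $k\le\log p$, output $\hat T=W$.
\item[B2.] Otherwise let $\delta=C_3\sqrt{k/n}$ and $m=\lfloor\delta^2/b^2\rfloor$. For $j\notin W$ let
$$\Gamma_j=\{h:\ \|h\|\le\delta,\ h_j=0,\ |\supp(h)\setminus W|\le m\}.$$
Using block 2, add to $W$ every $j$ with $\max_{h\in\Gamma_j}|\hat S_j(\tilde\beta+h)|\ge ab/10$. Pad the result, if necessary, to $\min(3k,p)$ indices and call it $W^+$.
\item[B3.] On block 3, run A1--A4 with the variables in $W^+$. Output $\hat T=\{j\in W^+:|\hat\beta_j|\ge b/2\}$.
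\end{itemize}

Step B1 is the multi-stage relaxation of \cite{Z10}; a version for smoothed quantile regression is in \cite{TWZ22}. It may miss a variable whose score is cancelled by the nonlinearity of $D$. Step B2 therefore keeps every variable for which such a cancellation is possible.

\section{Properties of the Estimators}

\subsection{Conditions on the design and the noise}

We assume $x\sim N(0,I_p)$, $p\ge3$ and $2\le k\le p$. The noise is called \emph{admissible} if, given $x$, it has a density bounded by $A$ and
\begin{equation}\label{noise}
P(z\ge t\mid x)\le\frac1{2+at},\qquad P(z\le-t\mid x)\le\frac1{2+at}\qquad\text{for all }t\ge0 .
\end{equation}
Condition (\ref{noise}) is the one in \cite{W13}, in the non-identically distributed form of Remark 2 there. The density bound is our only addition. The law of $z$ may depend on $x$ in any other way, and our lower bounds use this freedom.

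We fix $0<a\le1/4$ and $A\ge1$, so that laws close to $N(0,1)$ are admissible. We also fix an error probability $0<\alpha\le1/3$. The numbers $k,a,A$ are known to the statistician. Constants $c,C,C_0,C_1,\dots$ are positive and depend only on $a,A,\alpha$, and $c,C$ may change from line to line.

Let $\Theta(k,b)$ be the set of vectors with at most $k$ nonzero coordinates, all of absolute value at least $b$. The \emph{selection threshold} $b^*$ is the infimum of all $b$ for which some $\hat T$ satisfies $P(\hat T=T)\ge1-\alpha$ for every $\beta\in\Theta(k,b)$ and every admissible noise.

\subsection{Important Lemmas}

In the first two lemmas $\tilde\beta$ is any fixed vector. The first says that an approximate symmetry always exists. Its bound does not depend on the dimension.

\begin{lemma}\label{sym}
For every $\delta>0$ and every integer $M\ge1$, there is a subspace $L$ with $\dim L\le2M$ and
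$$\asym(D,L)\le16A\delta/\sqrt M .$$
\end{lemma}

Estimating the projection of $\mu$ on $L$ costs $\sqrt{M/n}$. When $\delta$ is of order $\sqrt{p/n}$, the two errors balance at $M=\sqrt p$. Both are then of order $p^{1/4}/\sqrt n$, which is also the cost of estimating a length. The next lemma gives the cost of learning $D$.

\begin{lemma}\label{emp}
Let $K\ge1$, $1\le d\le n$ and $\delta\le K\sqrt{d/n}$. Let $V$ be a subspace of dimension at most $d$, with projection $P_V$. With probability at least $1-e^{-Kd}$,
$$\sup_{h\in V,\ \|h\|\le\delta}\|P_V(\hat D(h)-D(h))\|\le C_K(d/n)^{3/4},$$
where $C_K$ depends only on $K$ and $A$.
\end{lemma}

The third lemma supplies the pilots. Let $\Delta_s=k+(s+1)\log p$.

\begin{lemma}\label{pilot}
(i) Let $T$ be any set of at most $k$ indices that contains $\supp(\beta)$. With probability at least $1-\alpha/10$, every $W$ with $s=|W\triangle T|$ and $n\ge C\Delta_s$ satisfies $\|\hat\beta(W)-\beta\|\le C\sqrt{\Delta_s/n}$.

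(ii) Suppose $n\ge Ck\log p$, $b\ge C\sqrt{\log p/n}$ and $\beta\in\Theta(k,b)$. With the same probability, step B1 gives $|W|\le2k$ and $\|\tilde\beta-\beta\|\le C\sqrt{(k+\log p)/n}$.
\end{lemma}

We turn to lower bounds. Call two priors on $\beta$ \emph{indistinguishable} if admissible noise laws can be assigned to their support points so that the two marginal laws of the sample are within $1/4$ in total variation. This property is unchanged if a fixed vector is added to both priors.

\begin{lemma}\label{kink}
Let $u,u^*$ be i.i.d.\ random unit vectors orthogonal to $e_1$, and let $0<\tau\le1/10$. If $E\exp(C_4n\tau^2|u'u^*|)\le1.01$, then $\beta=0$ and $\beta=be_1+\tau u$ are indistinguishable for $b=c\tau/\sqrt{\log(e+n\tau^2)}$.
\end{lemma}

Thus an undetectable signal in the other coordinates can hide almost its whole length in one prescribed coordinate. The mechanism is a density with a jump at the median, a case whose effect on LAD in fixed dimension was studied in \cite{Kn98}. The second construction hides a small ripple in the density.

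\begin{lemma}\label{ripple}
Let $k\ge C$, $k\log k\le n\le k^2$, $d=k-1$ and $\tau=\sqrt{d/n}/8$. Let $u$ have independent uniform entries $\pm d^{-1/2}$ in positions $2,\dots,k$ and zeros elsewhere. Then $\beta=\tau u$ and $\beta=be_1+\tau u$ are indistinguishable for $b=c\,(k/(n\log k))^{3/4}$.
\end{lemma}

\subsection{Main Theorems}

We begin with the estimation of coordinates.

\begin{theorem}\label{coord}
Let $n\ge Cp$. For every $\beta\in R^p$ and every admissible noise, the estimator A1--A4 satisfies, with probability at least $1-\alpha$,
$$\|\hat\beta-\beta\|_\infty\le C\Big\{\frac{p^{1/4}}{\sqrt n}+\Big(\frac pn\Big)^{3/4}\Big\}.$$
Conversely, let $n\ge Cp\log p$. For every estimator there are a vector $\beta$ and an admissible noise such that, with probability larger than $1/3$,
$$|\hat\beta_1-\beta_1|\ge c\Big\{\frac{p^{1/4}}{\sqrt{n\log p}}+\Big(\frac p{n\log p}\Big)^{3/4}\Big\}.$$
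\end{theorem}

Our main result is the following.

\begin{theorem}\label{main}
If $n\ge Ck\log p$, then
$$c\Big\{\sqrt{\frac{\log p}n}+\frac{k^{1/4}}{\sqrt{n\log k}}+\Big(\frac k{n\log k}\Big)^{3/4}\Big\}\ \le\ b^*\ \le\ C\Big\{\sqrt{\frac{\log p}n}+\frac{k^{1/4}}{\sqrt n}+\Big(\frac kn\Big)^{3/4}\Big\}.$$
The upper bound is attained by the selector B1--B3.
\end{theorem}

A common normalization is $b=k^{-1/2}$, at which $k$ coefficients of size $b$ give a signal of unit variance.

\begin{corollary}\label{size}
Exact selection over $\Theta(k,k^{-1/2})$ is possible if $n\ge C(k\log p+k^{5/3})$. It is impossible if $n\le c(k\log p+k^{5/3}/\log k)$.
\end{corollary}

Theorem 2 of \cite{W13} allows $\beta$ to have small nonzero coefficients and asks only for the large ones. That problem turns out to be much harder.

\begin{theorem}\label{nogap}
Let $k\le p^{1/3}$ and $n\ge Ck\log p$. Consider the requirement
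$$P\big(\{j:|\beta_j|\ge b\}\subset\hat T\subset T\big)\ge1-\alpha$$
for all $k$ sparse $\beta$ and all admissible noise. Thresholded $L_1$ PLAD meets it with $b=C\sqrt{k\log p/n}$. No method meets it with
$$b=c\sqrt{\frac{k\log p}{n\log(k\log p)}} .$$
\end{theorem}

The proof also shows that a single coefficient is then, up to the logarithm, as hard to estimate as the whole vector. We have not determined the exact logarithmic factors in Theorems \ref{coord}--\ref{nogap}. Lemma \ref{sym} uses the rotation invariance of the design, and we make no claim for other designs.

\section{Cost of Computation}

Steps A2, A4 and B2 are exhaustive searches, whereas step B1 consists of $O(\log\log p)$ linear programs. We show that some such search is unavoidable, given the following assumption on continuous learning with errors.

\begin{assumption}\label{clwe}
Let $v$ be uniform on the unit sphere of $R^q$, and let $\omega=\omega_q\in[6\sqrt q,24\sqrt q]$ be any sequence. Let $g_i\sim N(0,I_q)$ and $\epsilon_i\sim N(0,1)$ be independent, and put $\theta_i=\omega g_i'v+\epsilon_i \bmod 2\pi$. As $q\to\infty$, no (nonuniform) polynomial time test distinguishes, with constant advantage, polynomially many pairs $(g_i,\theta_i)$ from pairs in which the $\theta_i$ are uniform and independent of the $g_i$.
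\end{assumption}

It is proved in \cite{BRST21} that an efficient test for this problem gives an efficient quantum algorithm that approximates worst case lattice problems within polynomial factors. We work with exact real arithmetic.

\begin{theorem}\label{comp}
(i) If $n\ge Ck\log p$ and $b\ge C\sqrt{(k+\log p)/n}$, then step B1, run with this $b$, gives $W=T$ with probability at least $1-\alpha$, for all $\beta\in\Theta(k,b)$ and all admissible noise.

(ii) Fix $0<\varepsilon<1/2$, and let $n,p\ge k$ be bounded by a polynomial in $k$. Under Assumption \ref{clwe}, no polynomial time selector has this guarantee for all large $k$ with $b=k^{1/2-\varepsilon}/\sqrt n$.
\end{theorem}

Suppose $p$ is polynomial in $k$ and $b=k^{-1/2}$. Up to factors $k^{o(1)}$, exact selection then needs $k$ observations under Gaussian noise and $k^{5/3}$ under median zero noise. Under Assumption \ref{clwe}, the latter becomes $k^2$ in polynomial time.

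\section{Proofs}

\subsection{Technical Lemmas}

Let $G$ denote a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Let $\varphi_\tau$ be the $N(0,1+\tau^2)$ density. A Gaussian integral gives
\begin{equation}\label{gauss}
E\frac{\varphi(t)}{\varphi_\tau(t+\tau G)}=1+\tau^2\qquad\text{for every }t .
\end{equation}

\begin{lemma}\label{ident}
Let $Q(h)=(\|z-Xh\|_1-\|z\|_1)/n$. For all $h$,
$$\|S(\beta+h)\|\le2A\|h\|,\qquad -h'S(\beta+h)\ge\frac a5(\|h\|^2\wedge\|h\|),\qquad EQ(h)\ge\frac a{10}(\|h\|^2\wedge\|h\|).$$
\end{lemma}

\noindent\textbf{Proof.} Let $F(\cdot|x)$ be the distribution function of the noise. Then $S(\beta+h)=-2E[x(F(x'h|x)-1/2)]$, and
$$\frac a6(|t|\wedge1)\le|F(t|x)-1/2|\le A|t| .$$
The first claim follows from Cauchy--Schwarz. The second follows from $E|G|(|G|\wedge1)>0.6$. For the third, use $EQ(h)=-\int_0^1h'S(\beta+th)\,dt$. \hfill$\blacksquare$

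\begin{lemma}\label{adm}
A law with median zero is admissible if its density lies between $1/2$ and $3/2$ times $\varphi_\tau(\cdot-v)$ for some $|v|\le1/10$ and $0\le\tau\le1/10$.
\end{lemma}

\noindent\textbf{Proof.} The density is at most $1$, and it is at least $1/10$ on $[-1,1]$. So each tail at $t$ is at most $1/2-t/10$ for $t\le1$, and at most $2/5$ for $1\le t\le2$. For $t\ge2$ it is at most $\frac34\exp(-(t-0.1)^2/2.02)$. Each of these bounds is at most $1/(2+t/4)$. \hfill$\blacksquare$

\begin{lemma}\label{weight}
Let $\zeta(t)=\sin t$ or $\zeta(t)=\int_1^2\sin(st)\,ds$. Let $b>0$ and $0<\rho\le c$. There is an odd function $w$ with $|w(x)|\le\min(2b|x|/\rho,1/4)$ such that the density $\varphi(t)\{1+w(x)\zeta(t/\rho)\}$ has median $bx$ whenever $|bx|\le\rho/8$.
\end{lemma}

\noindent\textbf{Proof.} The function $I(v)=\int_v^\infty\varphi(t)\zeta(t/\rho)\,dt$ is even. Two integrations by parts give $\int_0^\infty\varphi(t)\sin(\omega t)\,dt=\varphi(0)/\omega+O(\omega^{-2})$. Hence $I(0)\ge\rho/4$ for small $\rho$, and $I(v)\ge\rho/5$ for $|v|\le\rho/8$. The distribution function at $v$ equals $\Phi(v)-w(x)I(v)$. Take $w(x)=(\Phi(bx)-1/2)/I(bx)$ for $|bx|\le\rho/8$, and $w(x)=0$ otherwise. \hfill$\blacksquare$

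\subsection{Proof of Lemma \ref{sym}}

Let $f(x,t)\le A$ be the density of $y-x'\tilde\beta$ given $x$, and let $J(t,v)=1\{t\le v\}-1\{t\le0\}$. We work in the Hilbert space with inner product
$$\langle g_1,g_2\rangle=E\int g_1(x,t)g_2(x,t)e^{-|t|/\delta}\,dt .$$
For a unit vector $u$ and $\|h\|\le\delta$, define
$$g_{u,h}(x,t)=(u'x)\,J(t,x'h)\,e^{|t|/\delta}.$$
Since $\sign(t)-\sign(t-v)=2J(t,v)$,
\begin{equation}\label{hilb}
u'D(h)=2\langle f,g_{u,h}\rangle,\qquad \langle f,f\rangle\le2A^2\delta,\qquad \langle g_{u,h},g_{u,h}\rangle\le\delta E\big[(u'x)^2e^{|x'h|/\delta}\big]\le7\delta .
\end{equation}

For a subspace $L$, let $f_L$ be the orthogonal projection of $f$ on the functions of $(P_Lx,t)$. Put $\eta=4A\delta/\sqrt M$ and start from $L=\{0\}$. If $|\langle f-f_L,g_{u,h}\rangle|>\eta$ for some pair $(u,h)$, replace $L$ by $L^+=L+\mathrm{span}(u,h)$. The function $g_{u,h}$ depends only on $(P_{L^+}x,t)$. Therefore $|\langle f_{L^+}-f_L,g_{u,h}\rangle|>\eta$, and
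$$\langle f_{L^+},f_{L^+}\rangle-\langle f_L,f_L\rangle=\langle f_{L^+}-f_L,f_{L^+}-f_L\rangle>\frac{\eta^2}{7\delta}.$$
By (\ref{hilb}), the process stops after at most $14A^2\delta^2/\eta^2<M$ steps. At that point $\dim L\le2M$, and $|\langle f-f_L,g_{u,h}\rangle|\le\eta$ for all $(u,h)$.

Let $O\in\mathcal O(L)$. We have $g_{Ou,Oh}(x,t)=g_{u,h}(O'x,t)$ and $f_L(O'x,t)=f_L(x,t)$. As $O'x$ has the same law as $x$, it follows that $\langle f_L,g_{Ou,Oh}\rangle=\langle f_L,g_{u,h}\rangle$. Hence
$$|(Ou)'(D(Oh)-OD(h))|=2|\langle f-f_L,g_{Ou,Oh}-g_{u,h}\rangle|\le4\eta .$$
Take the supremum over $u$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{emp}}

In this proof constants may depend on $K$. We may take $\tilde\beta=0$ and $\delta=K\sqrt{d/n}$. The unit sphere of $V$ has a $1/2$-net with at most $5^d$ points. So it suffices to bound $Z(h)=u'(\hat D(h)-D(h))/2$ for one unit vector $u$, with failure probability $e^{-(K+2)d}$.

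For every integer $q\ge1$,
\begin{equation}\label{mom}
E\big|(u'x)(J(y,x'h)-J(y,x'h^*))\big|^q\le AE\big[|u'x|^q|x'(h-h^*)|\big]\le A\,q!\,\|h-h^*\| .
\end{equation}
By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$|Z(h)-Z(h^*)|\le C\big(\sqrt{\|h-h^*\|t/n}+t/n\big).$$
Let $N_0=\{0\}$, and let $N_l$ be a $2^{-l}\delta$-net of the ball with at most $(3\cdot2^l)^d$ points. Let $l_0$ be the first index with $2^{-l_0}\delta\le d/n$, so that $l_0\le C\log(en/d)$. Link each point of $N_l$ to its nearest point in $N_{l-1}$, and apply the last bound with $t=Cld$. With probability at least $1-e^{-(K+4)d}$,
$$\max_{h\in N_{l_0}}|Z(h)|\le C\sum_{l=1}^{l_0}\Big(\sqrt{\frac{2^{-l}\delta ld}n}+\frac{ld}n\Big)\le C\Big(\frac dn\Big)^{3/4}+C\frac dn\log^2\frac{en}d .$$

It remains to treat pairs with $\|h-h^*\|\le d/n$. The sets $\{(x,y):y\le x'h\}$ with $h\in V$ have VC dimension at most $d$. So their symmetric differences pick out at most $\Pi=(2en/d)^{2d}$ subsets of any $2n$ points. By the relative deviation inequality \cite[Theorem 5.1]{BBL05}, with probability at least $1-4e^{-t}$, every such set of probability $\pi$ contains at most $2n\pi+C(\log\Pi+t)$ observations. For our pairs $\pi\le Ad/n$. Taking $t=Cd$, the symmetric difference contains at most $N=\min(n,\lceil Cd\log(en/d)\rceil)$ observations.

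Since $Ee^{|G|}\le4$, the probability that some $N$ of the values $|u'x_i|$ sum to more than $t$ is at most $(4en/N)^Ne^{-t}$. Take $t=CN\log(en/d)$, and use (\ref{mom}) with $q=1$ for the mean. Outside an event of probability $2e^{-(K+4)d}$, all these pairs satisfy $|Z(h)-Z(h^*)|\le C(d/n)\log^2(en/d)$. This is at most $C(d/n)^{3/4}$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{pilot}}

(i) For $0\le s\le p$ let
$$N_s(h)=\sqrt{\Delta_s}\,\|h\|+\sqrt{\log p}\,\|h_{T^c}\|_1,\qquad t_s=\frac{121C_0\Delta_s}{a\sqrt n}.$$
Apply symmetrization and the contraction inequality \cite[Theorem 4.12]{LT91}, with $q=\log p$ and $g\sim N(0,I_p)$. They show that the $L_q$ norm of $\sup_{N_s(h)\le t_s}|Q(h)-EQ(h)|$ is at most that of
$$\frac{4t_s}{\sqrt n}\max\Big(\frac{\|g_T\|}{\sqrt{\Delta_s}},\frac{\|g\|_\infty}{\sqrt{\log p}}\Big).$$
The $L_q$ norm of the maximum is bounded by an absolute constant. Choose $C_0$ large, depending only on $\alpha$. By Markov's inequality and a union bound, with probability at least $1-\alpha/10$ the supremum is at most $C_0t_s/\sqrt n$ for all $s$.

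On this event, suppose that $N_s(\hat\beta(W)-\beta)>t_s$. Shrink $\hat\beta(W)-\beta$ to a vector $h$ with $N_s(h)=t_s$. By convexity, the objective (\ref{plad}) is no larger at $\beta+h$ than at $\beta$. Hence
$$nQ(h)+\lambda\|h_{T^c}\|_1\le\lambda\|h_{W\triangle T}\|_1\le\lambda\sqrt s\,\|h\| .$$
Combining this with the deviation bound and Lemma \ref{ident},
$$\frac a{10}(\|h\|^2\wedge\|h\|)+C_0\sqrt{\frac{\log p}n}\|h_{T^c}\|_1\le3C_0\sqrt{\frac{\Delta_s}n}\|h\| .$$
As $n\ge C\Delta_s$, we get $\|h\|\le(30C_0/a)\sqrt{\Delta_s/n}$ and $N_s(h)\le4\sqrt{\Delta_s}\|h\|<t_s$. This is a contradiction. So $\|\hat\beta(W)-\beta\|\le t_s/\sqrt{\Delta_s}$.

(ii) Let $T=\supp(\beta)$ and $s_l=|W_l\triangle T|$. Every index in $W_{l+1}\triangle T$ carries an error of at least $b/2$ in $\hat\beta(W_l)$. So, as long as $s_l\le k$,
$$s_{l+1}\le\frac{C\Delta_{s_l}}{nb^2}\le\frac14\Big(\frac k{\log p}+1+s_l\Big).$$
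Since $s_0\le k$, induction gives $s_l\le k$ and $s_l\le4^{-l}k+(k/\log p+1)/3$. Thus $|W|\le2k$ and $\Delta_{s_\ell}\le3(k+\log p)$. Finally, thresholding at $b/2$ at most doubles the error in each coordinate, because $\beta\in\Theta(k,b)$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{kink}}

The comparison with a mixture follows \cite{ITV10} and \cite{CG17}, and the correlation bound is as in \cite{DKS17}. Let $\Lambda(t)=\min(|t|,1-|t|)_+$, with derivative $\dot\Lambda$, and let $\eta=1_{[-2,-1]}-1_{[1,2]}$. For $v\in R$ and $|w|\le\varphi(3)/4$, define
$$f_{v,w}(t)=\varphi(t-v)+w\,1\{|v|\le1\}\,\{\dot\Lambda(t)-\Lambda(v)\eta(t)\}.$$
The second term integrates to zero over $R$ and over $(-\infty,v]$. Its absolute value is at most $\varphi(t-v)/4$. So $f_{v,w}$ is a density with median $v$, and its centered version is admissible by Lemma \ref{adm}. The jump at $t=0$ does not move with $v$.

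Write $x_1$ for the first coordinate of $x$. Under the law $P_u$, let $y$ given $x$ have density $f_{v,w(x_1)}$ with $v=bx_1+\tau u'x$. Under $\bar P$, let it have density
$$\bar f(t|x_1)=E_Gf_{bx_1+\tau G,\,w(x_1)}(t).$$
This lies between $3/4$ and $5/4$ times $\varphi_\tau(t-bx_1)$, and
\begin{equation}\label{half}
\int_{-\infty}^0\bar f(t|x_1)\,dt=\Phi\Big(\frac{-bx_1}{\sqrt{1+\tau^2}}\Big)-w(x_1)\,E_G\Lambda(bx_1+\tau G).
\end{equation}
If $|bx_1|\le\tau$, the last expectation is at least $\tau P(2\le|G|\le4)$. So there is an absolute constant $c_0\le1$ such that, for $|bx_1|\le c_0\tau$, some $|w(x_1)|\le\varphi(3)/4$ makes (\ref{half}) equal to $1/2$. For other $x_1$, put $w(x_1)=0$.

Let $P_0$ equal $\bar P$ when $|bx_1|\le c_0\tau$, and otherwise let $y\sim N(0,1+\tau^2)$. By Lemma \ref{adm}, $P_0$ is an admissible model with $\beta=0$. Also
$$KL(\bar P^n,P_0^n)\le nb^2E[G^2;\,|G|>c_0\tau/b]\le Cnb^2\exp(-c_0^2\tau^2/4b^2).$$
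This is at most $1/50$ if the constant in $b$ is small. Then $\bar P^n$ and $P_0^n$ are within $1/10$ in total variation.

Next we show $\chi^2(P_u,\bar P)\le C_4\tau^2$. Split $f_{v,w}-\bar f$ into its Gaussian part and its perturbation part. By (\ref{gauss}), the Gaussian part contributes at most $C\tau^2$. The perturbation part vanishes unless $|t|\le2$ and $|bx_1|\le\tau$, and there $\bar f\ge c$. Given $x_1$, it contributes at most $C\{P(|v|>1)+E\Lambda(v)^2\}\le CEv^2\le C\tau^2$.

Under $\bar P$, the pair $(x_1,y)$ is independent of the other coordinates of $x$. Given this pair, $R_u=dP_u/d\bar P$ is a fixed function of $u'x$ with mean one. Expanding it in Hermite polynomials gives $\bar E R_uR_{u^*}\le1+C_4\tau^2|u'u^*|$. Therefore
$$\chi^2(E_uP_u^n,\bar P^n)\le E\exp(C_4n\tau^2|u'u^*|)-1\le0.01 .$$
The corresponding total variation is at most $1/20$, and the triangle inequality finishes the proof. \hfill$\blacksquare$

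\subsection{Proof of Lemma \ref{ripple}}

Let $\rho=\tau/(10\sqrt{\log k})$, so that $\rho\le1/\log k$. We may write $b=c_1\rho^{3/2}$ with $c_1$ small. Take $\zeta(t)=\int_1^2\sin(st)\,ds$ and $w$ from Lemma \ref{weight}. In both models $y=\tau u'x+\xi$. In the first, $\xi\sim N(0,1)$ is independent of $x$. In the second, $\xi$ has conditional density $\varphi(t)\{1+w(x_1)\zeta(t/\rho)\}$.

The second model becomes admissible, with $\beta=be_1+\tau u$, if we redefine $\xi\sim N(bx_1,1)$ when $|x_1|>\rho/8b$. We have $\rho/b\ge\sqrt{\log k}/c_1$ and $n\le k^2$. So this change moves the law of the sample by at most $1/10$ in total variation, and we work with the unchanged model.

\emph{The posterior of $u$ is spread out.} Consider the reference law under which $y\sim N(0,1+\tau^2)$ is independent of $x$. Note that $Ew(G)=0$ and $|\zeta(t)|\le\min(1,2/|t|)$. By (\ref{gauss}), the likelihood ratio of the second model has second moment
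$$\big[(1+\tau^2)\{1+Ew(G)^2\,E\zeta(G/\rho)^2\}\big]^n\le\exp(n\tau^2+Cnb^2/\rho)\le e^{d/32}.$$
Let $u^*$ be any randomized estimator with values in the support of $u$. Under the reference law it is independent of $u$, and Hoeffding's inequality gives $P(\|u-u^*\|\le1)\le e^{-d/8}$. By Cauchy--Schwarz, in the second model
\begin{equation}\label{far}
P(\|u-u^*\|\le1)\le e^{-3d/64}\le k^{-12}.
\end{equation}

\emph{The first column looks independent.} Since $Ew(G)=0$, all variables other than the first column of $X$ have the same joint law in the two models. Given these variables and $u$, the entries $x_{i1}$ are independent. Their density is $\varphi(s)$ in the first model and $\varphi(s)\{1+w(s)\zeta(\xi_i/\rho)\}$ in the second. Reveal them one at a time and apply Jensen's inequality. The total variation is then at most
$$\sum_{i=1}^nE\big|E[\zeta(\xi_i/\rho)\mid\text{all data except }x_{i1}]\big|=n\,E\int|\Psi(t)|\,dt .$$
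Here expectations refer to the second model, and
$$\Psi(t)=\int\psi(t-\tau u'x_n)\,\pi(du),\qquad\psi(t)=\varphi(t)\zeta(t/\rho),$$
where $\pi$ is the posterior of $u$ given the first $n-1$ observations.

Let $u,u^*$ be independent draws from $\pi$. They have the joint law of the true $u$ and one posterior draw, so (\ref{far}) applies. By Plancherel's identity, after averaging over $x_n$,
$$E\int\Psi^2=\frac1{2\pi}\int|\hat\psi(\omega)|^2\,E\exp(-\omega^2\tau^2\|u-u^*\|^2/2)\,d\omega .$$
The frequencies of $\zeta(\cdot/\rho)$ are at least $1/\rho$. So $|\hat\psi(\omega)|\le\exp(-1/8\rho^2)$ for $|\omega|\le1/2\rho$, and this range contributes at most $k^{-12}$. The remaining range contributes at most $\exp(-\tau^2/8\rho^2)+k^{-12}$. Hence $E\int\Psi^2\le3k^{-12}\le3n^{-6}$, and
$$n\,E\int|\Psi|\le n\big\{\sqrt{2n}\,\sqrt3\,n^{-3}+P(|y|>n)\big\}\le5/n .$$
This is less than $1/10$ for large $k$. \hfill$\blacksquare$

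\subsection{Proof of the upper bound in Theorem \ref{coord}}

Put $r_0=p^{1/4}/\sqrt n+(p/n)^{3/4}$. Each of the five events used below has probability at least $1-\alpha/10$.

Apply Lemma \ref{pilot}(i) with $k=p$ and $T=W=\{1,\dots,p\}$. For a suitable $C_1$ it gives $\|h^0\|\le\delta\le1/2$. By Lemma \ref{emp}, $\sup_{h\in B}\|\hat D(h)-D(h)\|\le Cr_0$. So $\asym(\hat D,L)$ and $\asym(D,L)$ differ by at most $Cr_0$ for every $L$. Lemma \ref{sym} with $M=\lceil\sqrt p\rceil$ and the choice of $\hat L$ now give
\begin{equation}\label{hatL}
\asym(D,\hat L)\le Cr_0 .
\end{equation}

We next show that
\begin{equation}\label{inv}
\max_j\|\hat V_j-V_j(\mu)\|\le Cp^{1/4}/\sqrt n .
\end{equation}
Condition on the first two blocks, and write $U=\mu+\xi$ and $U^*=\mu+\xi^*$. The vectors $\xi,\xi^*$ are independent and centered, with covariance at most $I/n$. Their projections on unit vectors are sub-Gaussian with variance proxy $C/n$. Let $P$ be the projection on $\hat L$. Then $P_j=P+v_jv_j'$, where $v_j$ is a unit vector or zero. Markov's inequality gives
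$$\|P\xi\|^2\le C\sqrt p/n,\qquad|\xi'(I-P)\xi^*|\le C\sqrt p/n .$$
With $\sigma=C\sqrt{\log p/n}$ and $t_j=\|P_j^\perp\mu\|$, a union bound gives, for all $j$,
$$|v_j'\xi|\le\sigma,\qquad|v_j'\xi^*|\le\sigma,\qquad|\mu'P_j^\perp(\xi+\xi^*)|\le\sigma t_j .$$
Since $\log p\le C\sqrt p$, we get $\|P_j\xi\|\le Cp^{1/4}/\sqrt n$. Moreover, the second component $\hat t_j$ of $\hat V_j$ satisfies $|\hat t_j^2-t_j^2|\le\sigma t_j+C\sqrt p/n$. This implies $|\hat t_j-t_j|\le\sigma+Cp^{1/4}/\sqrt n$, and (\ref{inv}) follows.

Fix $j$. The map $V_j$ is $1$-Lipschitz and $D(h^0)=\mu$. So the objective in A4 is at most $Cr_0$ at $h^0$, and hence also at $\hat h^j$. Consequently
$$\|V_j(D(\hat h^j))-V_j(\mu)\|\le Cr_0 .$$
Choose an orthogonal matrix $O$ that fixes $\hat L$ and $e_j$ and turns $P_j^\perp D(\hat h^j)$ into the direction of $P_j^\perp\mu$. If either vector is zero, take $O=I$. Then $\|OD(\hat h^j)-\mu\|$ equals the left side of the last display. By (\ref{hatL}),
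$$\|S(\tilde\beta+O\hat h^j)\|=\|\mu-D(O\hat h^j)\|\le Cr_0 .$$
Since $\|O\hat h^j-h^0\|\le2\delta\le1$, Lemma \ref{ident} gives $\|O\hat h^j-h^0\|\le Cr_0$. The matrix $O$ is unknown, but it does not change the $j$th coordinate. Hence $|\hat\beta_j-\beta_j|=|\hat h^j_j-h^0_j|\le Cr_0$. This holds for all $j$ with probability at least $1-\alpha/2$. \hfill$\blacksquare$

\subsection{Proof of the upper bound in Theorem \ref{main}}

Let $\beta\in\Theta(k,b)$ with $b=C_2r$. The constant $C_2$ is chosen last. If $k\le\log p$, Lemma \ref{pilot}(ii) gives $\|\tilde\beta-\beta\|<b/2$, and so $W=T$.

Now let $k>\log p$. For a suitable $C_3$, the same lemma gives $|W|\le2k$ and $\|h^0\|\le\delta\le1$. Hence $|T\setminus W|\le m$. From the first two terms of $r$,
\begin{equation}\label{m}
m\le\frac{\delta^2}{b^2}\le\frac{C_3^2}{C_2^2}\min\Big(\frac k{\log p},\sqrt k\Big).
\end{equation}

\emph{The scores are accurate.} Consider the coordinate subspaces spanned by $W$ and $m+1$ further indices. For $C_2\ge C_3$ there are at most $p^{m+1}\le e^{2k}$ of them, each of dimension at most $4k$. Apply Lemma \ref{emp} to all of them with $d=4k$, and apply a sub-Gaussian union bound to $\hat S(\tilde\beta)-\mu$. With probability at least $1-\alpha/5$,
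\begin{equation}\label{acc}
\max_{j\notin W}\ \sup_{h\in\Gamma_j}|\hat S_j(\tilde\beta+h)-S_j(\tilde\beta+h)|\le Cr\le ab/20 .
\end{equation}

\emph{No variable is lost.} Let $j\in T\setminus W$. The vector $h=h^0-\beta_je_j$ lies in $\Gamma_j$, and $b\le|\beta_j|\le\delta\le1$. By Lemma \ref{ident},
$$|S_j(\tilde\beta+h)|=|S_j(\beta-\beta_je_j)|\ge ab/5 .$$
By (\ref{acc}), $j$ is added in step B2.

\emph{Few variables are added.} By (\ref{acc}), an added index $j$ satisfies either $|\mu_j|\ge ab/40$, or $|D_j(h^j)|\ge ab/40$ for some $h^j\in\Gamma_j$. Since $\|\mu\|\le2A\delta$, at most $C\delta^2/b^2$ indices are of the first kind.

For indices of the second kind, let $g_j=g_{e_j,h^j}$ in the notation of (\ref{hilb}). Because $h^l_l=0$, the function $g_l$ is the $l$th coordinate of $x$ times a function free of that coordinate. So $\langle g_j,g_l\rangle=0$ unless $l=j$ or $l\in\supp(h^j)\setminus W$. Each row of the Gram matrix of the $g_j$ thus has at most $m+1$ nonzero entries, each at most $7\delta$ in absolute value. Its operator norm is at most $7\delta(m+1)$. Therefore
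$$\sum_jD_j(h^j)^2=4\sum_j\langle f,g_j\rangle^2\le56A^2\delta^2(m+1).$$
In total at most $C(m+1)\delta^2/b^2$ indices are added. By (\ref{m}), this is at most $k$ when $C_2$ is large.

\emph{Conclusion.} We have $T\subset W^+$ and $|W^+|\le3k$. Given the coordinates of $x$ in $W^+$, the noise is a mixture of admissible laws, so it is admissible. Theorem \ref{coord} applies on block 3. With probability at least $1-\alpha/2$, all coordinate errors are at most $Cr<b/2$, and then $\hat T=T$. \hfill$\blacksquare$

\subsection{Proof of the lower bounds, Corollary \ref{size} and Theorem \ref{nogap}}

Any test between indistinguishable priors errs with probability at least $3/8>1/3$ under one of them.

Let $u$ be as in Lemma \ref{ripple}. Then $\sqrt d\,u'u^*$ is a normalized sum of random signs, so Lemma \ref{kink} applies with $\tau^2=c\sqrt d/n$. It yields $b\ge ck^{1/4}/\sqrt{n\log k}$. If $k\le\sqrt n$ or $k\le C$, this is already at least $c(k/(n\log k))^{3/4}$. Otherwise Lemma \ref{ripple} yields that value. In both lemmas $\beta_1=0$ under one prior and $\beta_1=b$ under the other. Taking $k=p$ proves the lower bound in Theorem \ref{coord}.

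For Theorem \ref{main}, add $2$ to coordinates $2,\dots,k$ under both priors. They are then supported on $\Theta(k,b)$, and $1\in T$ holds under exactly one of them. This gives the last two terms.

The first term is the known bound for Gaussian noise. The law with $\beta=be_j$ has Kullback--Leibler divergence $nb^2/2$ from the law with $\beta=0$. So Fano's method \cite[Theorem 2.5]{Ts09} gives $b^*\ge c\sqrt{\log p/n}$ for every $n$. Corollary \ref{size} follows from this bound, Theorem \ref{main}, and the fact that $b^*$ does not increase with $n$.

The first claim of Theorem \ref{nogap} follows from Lemma \ref{pilot}(i) with $W=\emptyset$, by thresholding at $b/2$. For the second, let $u$ equal $d^{-1/2}$ on a uniformly random subset of $\{2,\dots,p\}$ of size $d=k-1$. Choose $\tau$ with $C_4n\tau^2=c_1d\log p$. The variable $d\,u'u^*$ is hypergeometric, and comparison with the binomial gives
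$$E\exp(C_4n\tau^2u'u^*)\le\exp\Big\{\frac{d^2}{p-1}(p^{c_1}-1)\Big\}.$$
Since $k\le p^{1/3}$, this is at most $1.01$ for small $c_1$. By Lemma \ref{kink}, $\beta=0$ is indistinguishable from a prior on $k$ sparse vectors whose first coordinate has the stated size. The requirement forces $1\notin\hat T$ in the first case and $1\in\hat T$ in the second. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{comp}}

Part (i) follows from Lemma \ref{pilot}(ii), because $\|\tilde\beta-\beta\|<b/2$ implies $W=T$.

For (ii) we turn a selector into a test. The responses are simulated from a Gaussian posterior, a device used for lattice problems with hints in \cite{KLSS23}. Put
$$d=k-1,\qquad q=\lceil k^\varepsilon\rceil,\qquad\sigma=(10n)^{-1/2},\qquad\rho=\frac{\sigma\sqrt d}{12\sqrt q}.$$
Then $\rho\to0$ and $\rho/b\ge ck^{\varepsilon/2}$. Take $w$ from Lemma \ref{weight} with $\zeta=\sin$.

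Given $n$ pairs $(g_i,\theta_i)$, append $d-q$ independent normal coordinates to each $g_i$, and apply one uniformly random rotation to all of them. This gives the same testing problem in dimension $d$, with the same $\omega$. We keep the names $g_i$ and $v$. Let $Z$ be the matrix with rows $g_i'$. With probability $1-o(1)$ its operator norm is at most $3\sqrt n$, and then $\Sigma=(nI+Z'Z)^{-1}\succeq\sigma^2I$. Draw
$$Y\sim N(0,I+ZZ'/n),\qquad\nu\sim N(\Sigma Z'Y,\ \Sigma-\sigma^2I),$$
and draw $x_{i1}$ from the density
$$s\mapsto\varphi(s)\big\{1+\sqrt e\,w(s)\sin\big((y_i-g_i'\nu)/\rho-\theta_i\big)\big\}.$$
The design consists of this first column, the matrix $Z$, and $p-k$ independent normal columns. Run the selector on the response $Y+Z(2,\dots,2)'$, and report whether $1\in\hat T$.

For the analysis, let $\omega=\sigma R/\rho$, where $R^2\sim\chi^2_d$ is independent of everything else. Then $Rv\sim N(0,I_d)$. Put $\gamma=\nu+\sigma Rv$. Given $(Z,Y)$, the vector $\gamma$ has law $N(\Sigma Z'Y,\Sigma)$. This is the posterior in the Gaussian linear model with prior $N(0,I/n)$. Hence, up to an event of probability $o(1)$, the variables $Z$, $\gamma\sim N(0,I/n)$ and $\xi=Y-Z\gamma\sim N(0,I_n)$ are independent. In particular, all coefficients $2+\gamma_j$ exceed $b$ with probability $1-o(1)$.

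If the $\theta_i$ are uniform, the first column is standard normal and independent of the rest. The data then follow (\ref{model}) with $\beta_1=0$ and Gaussian noise.

Otherwise the argument of the sine equals $\xi_i/\rho-\epsilon_i$ modulo $2\pi$. Since $E\sin(t-\epsilon_i)=e^{-1/2}\sin t$, the pair $(x_{i1},\xi_i)$ has density $\varphi(s)\varphi(t)\{1+w(s)\sin(t/\rho)\}$. With probability $1-o(1)$, no $i$ has $|bx_{i1}|>\rho/8$. By Lemmas \ref{adm} and \ref{weight}, the data are therefore within $o(1)$ in total variation of a mixture of admissible models with $\beta_1=b$.

So the test has advantage at least $1/3-o(1)$. It does not use $R$, and $\omega\in[6\sqrt q,24\sqrt q]$ with probability $1-o(1)$. Hence some fixed $\omega$ in this range gives advantage at least $1/4$. As $n$ and $p$ are polynomial in $q$, this contradicts Assumption \ref{clwe}. \hfill$\blacksquare$

\end{document}
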